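\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\begin{document}

\title{The Energy--Latency Trade-off of Exact Aggregation in Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iteration of Decentralized Federated Learning (DFL) ends with an aggregation, in which all $N$ devices must obtain the average of their models. On a network of diameter $D$, a tree does this in $2D$ rounds with $2(N-1)$ model transmissions, and flooding does it in $D$ rounds with $N(N-1)$. This paper determines what lies between. For sparse networks of small diameter, with one-way links allowed, the worst-case energy needed to finish in $cD$ rounds is $N^{1+1/(2k)}$ up to lower-order factors, where $k=\lfloor 1/(2-c)\rfloor$. The upper bound is attained by a new network code, which sends hashed sketches along shortest paths and cancels their interference exactly. The lower bound is information-theoretic and covers nonlinear and randomized schemes. For schemes that only form nonnegative combinations, such as trees, rings and gossip, the optimal exponent is $1+1/k$. Coding therefore halves the exponent of the energy overhead at every deadline. On all undirected networks, whatever their density and diameter, the upper bound holds with an arbitrarily small loss in the latency factor and the exponent, and it is tight for $1<c<7/5$.
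\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning lets devices train a common model while their data stay local \cite{FL}. In Decentralized Federated Learning (DFL) there is no server, so the devices must average their models by talking to their neighbors. This aggregation is repeated in every iteration. The energy and the time that it takes are both lost to local training.

Yan and Li \cite{YL} studied DFL under joint energy and latency budgets. Their allocation of local training rounds calls for the cheapest possible aggregation, for which they considered a Minimum Spanning Tree (MST), Ring-AllReduce and randomized gossip \cite{gossip}. They found the MST cheaper than the ring, and remarked that its sequential operation may make it slower. Their aggregation subproblem has no deadline, so the price of a faster aggregation was left open.

Each resource has been studied on its own. When a device stores a single value, exact averaging may need more than $D$ steps on a graph of diameter $D$, although $2D$ always suffice \cite{HJOV}. Without a deadline, the throughput of AllReduce has been bounded information-theoretically \cite{ZS} and optimized by packing trees and related structures \cite{BC,Yang}. Schedules that are also delay-optimal are named as a next step in \cite{Yang}. Joint trade-offs are known in special settings, such as computation at one root of a random Euclidean network \cite{BBAW} and gossiping with messages of unlimited size \cite{CGP}. For general networks we know of no earlier characterization, and of no scheme that finishes in $D$ rounds with subquadratic energy on every sparse network of small diameter.

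This paper finds the trade-off. The contributions are as follows.
\begin{itemize}
\item We prove that, for every $k\geq1$ and $c<2-\frac1{k+1}$, finishing in $cD$ rounds can require $N^{1+1/(2k)}$ model transmissions, up to logarithmic factors. This holds for arbitrary codes.
\item We design a linear code that matches this bound on all sparse networks of small diameter in $\lceil(2-\frac1k)D\rceil$ rounds. In particular, the minimum latency $D$ costs about $N^{3/2}$ transmissions. We extend the code to all undirected networks.
\item We show that the optimal exponent without cancellation is $1+1/k$. Under a deadline, coding thus saves a polynomial factor, which approaches $\sqrt N$ at latency $D$.
\end{itemize}

Several tools come from elsewhere. The breakpoints $2-1/k$ also occur in the conditional complexity of approximating the diameter \cite{Li,DW,DLV}. Lemma 2 is the covering argument of Li \cite{Li}, and our layered network with backward links is modeled on \cite{Li,DW}. Theorem 1 uses the standard cover of the inequality relation by bit tests \cite{KN}, and Theorem 2 uses a midpoint gadget like that of \cite{KUZ}. The code draws on two-sided sketches of sparse matrices \cite{DSBN}, algebraic network coding \cite{KM} and isolation by weights \cite{MVV}. The code itself and the two converse arguments are, to our knowledge, new.

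Section II gives the model. Section III presents the lower bounds and Section IV the aggregation algorithm. Section V compares them, and Section VI concludes. Longer proofs are in the appendices.

\section{System Model and Problem Formulation}
\subsection{Aggregation in DFL}
The network is a strongly connected directed graph with $N\geq2$ devices, $m$ links and diameter $D$. It is \emph{undirected}, as in \cite{YL}, if every link has a reverse link. One-way links arise when transmit powers differ.

After local training, device $i$ holds a model $\mathbf w_i\in\mathbb F^{\nu}$, and every device must output $\sum_i\mathbf w_i$. Here $\mathbb F$ is either $\mathbb R$ or a finite field with at least $N^3$ elements. The finite case covers fixed-point models: one computes modulo a prime that exceeds both $N^3$ and the range of the sum.

\subsection{Communication Model}
Communication proceeds in synchronous rounds. In each round, each link carries a message whose length, possibly zero, is fixed in advance. Messages and outputs are functions of the device's input, the messages it has received, and shared random coins. These functions are designed with knowledge of the network. They are arbitrary when $\mathbb F$ is finite, and linear when $\mathbb F=\mathbb R$.

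The \emph{latency} $T$ is the number of rounds. The \emph{energy} $E$ is the total length of all messages, measured in units of one model. This is the cost model of \cite{YL} with equal channel gains, extended so that a link may use several subchannels at once at proportional energy.

A scheme over $\mathbb R$ is \emph{uncoded} if every transmitted scalar and every output coordinate is a combination, with fixed nonnegative coefficients, of the device's input coordinates and received scalars. This class includes trees, rings, recursive doubling, their chunked versions, and fixed gossip schedules with nonnegative weights.

\subsection{Problem Formulation}
No scheme has $T<D$. Broadcasting every model along its own shortest-path tree gives $T=D$ and $E=N(N-1)$. Summing toward one device and broadcasting the result gives $T\leq2D$ and $E=2(N-1)$. For $1\leq c<2$ we therefore consider
\begin{equation}\label{P}
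\min\ E\qquad\text{s.t.}\quad T\leq\lceil cD\rceil,
\end{equation}
over all schemes in which every device outputs the exact sum.

\section{Analysis of the Aggregation Energy}
\subsection{Preliminaries}
Time $t$ is the moment after $t$ rounds. A \emph{timed walk} is a sequence of (device, time) pairs with consecutive times, each step of which either waits or follows a link. In the second case it \emph{uses} the message on that link in that round.

Fix the coins and all inputs except those of some \emph{active} devices. Induction on time gives the following \emph{dependence rule}. Suppose that every timed walk from an active device to a given message or output either starts in a set $\mathcal A$ or uses an earlier message from a set $\mathcal M$. Then that message or output is a function of the inputs in $\mathcal A$ and the messages in $\mathcal M$.

A \emph{switch} with label set $\Lambda$ and depth $\Delta$ is a directed graph with layers $0,\dots,\Delta$, in which every link goes to the next layer. The first and last layers are copies of $\Lambda$, called the left and right \emph{ports}. Every left port reaches every right port, and every vertex lies on such a path. The links between two designated consecutive layers are the \emph{middle links}.

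Fix a switch, a label $o\in\Lambda$, and integers $k\geq1$ and $H>\Delta$. The network $\mathcal G(k,H)$ has three parts.
\begin{itemize}
\item For each \emph{stage} $\ell=0,\dots,k$ and each $u\in\Lambda^k$, the \emph{lane} $(\ell,u)$ is a directed path with $H-\Delta$ links. The first device of lane $(0,a)$ is \emph{source} $a$. The last device of lane $(k,b)$ is \emph{sink} $b$.
\item For each \emph{level} $\ell=1,\dots,k$ and each \emph{context} $(u_{<\ell},u_{>\ell})$, there is a copy of the switch. Its left port $u_\ell$ is the last device of lane $(\ell-1,u)$. Its right port $u_\ell$ is the first device of lane $(\ell,u)$.
\item Every device on lane $(\ell,u)$ has a \emph{return link} to source $(o,\dots,o,u_{>\ell})$ and a \emph{jump link} from sink $(u_{\leq\ell},o,\dots,o)$. Loops are omitted.
\end{itemize}
Every device reaches a source within $\Delta$ steps and is reached from a sink within $\Delta$ steps. Every source reaches every sink in $(k+1)H-\Delta$ steps. Hence $D\leq(k+1)H+\Delta$. If $c<2-\frac1{k+1}$, any sufficiently large constant $H$ therefore satisfies
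\begin{equation}\label{deadline}
\lceil cD\rceil<(2k+1)H-\Delta.
\end{equation}

The \emph{position} of a device is its distance from the sources when return and jump links are ignored. Stage $\ell$ occupies positions $\ell H,\dots,(\ell+1)H-\Delta$. The \emph{lateness} of a (device, time) pair is the time minus the position. Along a timed walk from a source, lateness is nonnegative and never decreases. By \eqref{deadline}, sinks must produce their outputs with lateness below $kH$.

A message on a middle link of level $\ell$ is \emph{recorded} if it is sent with lateness in $[(\ell-1)H,\ell H)$. A walk \emph{crosses toward $u$ at level $\ell$} if it passes through a level-$\ell$ switch, uses a recorded message there, and arrives on a lane whose first $\ell$ labels are $u_{\leq\ell}$.

\textit{Lemma 1: Consider a timed walk from source $a$.}
\begin{itemize}
\item[(a)] \textit{If it ends on lane $(\ell,u)$ with lateness below $jH$, where $j\leq\ell$, then it crosses toward $u$ at a level at most $j$.}
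\item[(b)] \textit{If it ends on lane $(\ell-1,u)$ with lateness below $\ell H$, where $1\leq\ell\leq k$, then either $u_{\geq\ell}=a_{\geq\ell}$ or it crosses toward $u$ at a level below $\ell$.}
\end{itemize}

\textit{Proof: See Appendix A.}\hfill$\square$

\subsection{Lower Bound for Arbitrary Schemes}
\textit{Theorem 1: Let $\mathbb F$ be finite, $k\geq1$ and $1\leq c<2-\frac1{k+1}$. There are arbitrarily large networks with $m=O(N)$ and $D=O(1)$ on which every scheme with $T\leq\lceil cD\rceil$ has}
\begin{equation}\label{lb}
E=\Omega\big((N/\log N)^{1+\frac1{2k}}\big).
\end{equation}
\textit{For $k=1$ and $c<7/5$, the networks can be taken undirected. Both statements hold even if the inputs are independent and uniform and each device only has to be correct with probability $3/4$.}

\textit{Proof: See Appendix B.}\hfill$\square$

\textit{Remark 1:} The diameter in Theorem 1 can be made larger than any given constant, so a fixed number of extra rounds does not help. The bound concerns the total energy. It says that an average link is polynomially overloaded.

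\subsection{Lower Bound for Uncoded Schemes}
\textit{Theorem 2: Let $k\geq1$, $1\leq c<2-\frac1{k+1}$ and $\delta>0$. There are arbitrarily large networks with $m=O(N)$ and $D=O(1)$ on which every exact uncoded scheme with $T\leq\lceil cD\rceil$ has}
\begin{equation}
E=\Omega\big(N^{1+\frac1k-\delta}\big).
\end{equation}
\textit{For $k=c=1$, the networks can be taken undirected.}

\textit{Proof: See Appendix C.}\hfill$\square$

The obstacle is double counting. A message that serves many source--sink pairs also connects each of those sources to all the other sinks, and nonnegative coefficients cannot undo this. The code in the next section permits this interference and then cancels it.

\section{Algorithm Design for Fast Aggregation}
\subsection{Problem Reformulation}
We first spend the spare time on reducing the number of devices that must exchange data. Let $\gamma^+(t)$ be the least size of a set that every device can reach within $t$ steps. Let $\gamma^-(t)$ be the least size of a set from which every device can be reached within $t$ steps.

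\textit{Lemma 2 (after \cite{Li}): For every $k\geq1$ there are integers $t_1,t_2\geq0$ with $t_1+t_2\leq D-\lfloor D/k\rfloor$ and}
\[
\gamma^+(t_1)\gamma^-(t_2)\leq N^{1+1/k}(1+\ln N).
\]

\textit{Proof:} Let $0\leq t\leq D$, and let the smallest out-ball of radius $t$ have $s$ devices. A random sample of $\lfloor(N/s)\ln N\rfloor+1$ devices meets all $N$ such balls with positive probability. The smallest ball reaches every device within $D-t$ steps. Hence $\gamma^+(t)\gamma^-(D-t)\leq N(1+\ln N)$. With $r_\ell=\lfloor\ell D/k\rfloor$, regrouping the factors gives
\[
\prod_{\ell=0}^{k-1}\gamma^+(r_\ell)\gamma^-(D-r_{\ell+1})\leq N^2\big(N(1+\ln N)\big)^{k-1}.
\]
Take the smallest of the $k$ terms.\hfill$\square$

It remains to move the sum from one such set to the other in $D$ rounds. The following theorem does this for any linear map.

\textit{Theorem 3: Let $\mathcal S,\mathcal R$ be nonempty sets of devices and $P=|\mathcal S||\mathcal R|$. Let each $i\in\mathcal S$ hold $\mathbf x_i\in\mathbb F^\nu$. For any matrix $(W_{ij})$ over $\mathbb F$, there is a linear scheme that delivers $\sum_iW_{ij}\mathbf x_i$ to every $j\in\mathcal R$ in $D$ rounds with}
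\begin{equation}
E=O\big(D(m+\sqrt{mP})\log N\big).
\end{equation}

\textit{Proof: The scheme is given next and analyzed in Appendix D.}\hfill$\square$

\subsection{Proposed Code}
\textit{1) Routes:} Number the links $1,\dots,m$ and give link $e$ the weight $\omega(e)=2^{m+1}+2^e$. Between any two devices there is then a unique lightest walk, and it is a shortest path. For $(i,j)\in\mathcal S\times\mathcal R$, the \emph{route} $\pi_{ij}$ follows the $t$-th link of this walk in round $t$.

A \emph{slot} is a pair $\alpha=(e,t)$ with $1\leq t\leq D$. Let $n(\alpha)$ count the routes that contain $\alpha$. Among them, let $n^+(i,\alpha)$ start at $i$ and $n^-(j,\alpha)$ end at $j$. By uniqueness, two routes from $i$ that share a slot agree before it, and two routes to $j$ that share a slot agree after it. Thus $n^+(i,\cdot)$ is nonincreasing and $n^-(j,\cdot)$ is nondecreasing along $\pi_{ij}$.

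Put $d=\lceil\sqrt{P/m}\rceil$. The \emph{head} of $\pi_{ij}$ is the initial part on which $n^+(i,\cdot)\geq d$. Its \emph{tail} is the final part on which $n^-(j,\cdot)\geq d$. Its \emph{gap} is the interval of slots in neither.

The code has a parameter $z_e\in\mathbb F$ for each link and a parameter $\lambda_{ij}\in\mathbb F$ for each pair. For a walk $\pi$, let $z(\pi)$ be the product of the $z_e$ along it.

\textit{2) Direct streams:} Every slot with $n^+(i,\alpha)\geq d$ carries $\mathbf x_i$. Every slot with $n^-(j,\alpha)\geq d$ carries an \emph{accumulator} for $j$. Accumulators follow the routes to $j$ and are added when they meet, and $j$ outputs their total. If $\pi_{ij}$ has no gap, the device at the end of its head adds $\lambda_{ij}z(\pi_{ij})\mathbf x_i$ to the accumulator for $j$.

\textit{3) Sketches:} The \emph{order} of a slot is the least $h\geq0$ with $n(\alpha)\leq4^hd^2$. For each $h$ there are $L=\lceil2\log_2N\rceil$ \emph{channels}, which run on all slots of order at least $h$. Each channel has two hash functions $f$ and $g$, from $\mathcal S$ and $\mathcal R$ to a set of $2^{h+3}d$ buckets.

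Suppose that $\pi_{ij}$ has a gap. Let $\alpha_{ij}$ be a slot of least order $h$ in the gap. Assign $(i,j)$ to a channel of order $h$ in which it is \emph{isolated}: no other route $\pi_{i'j'}$ through $\alpha_{ij}$ has both $f(i')=f(i)$ and $g(j')=g(j)$. Appendix D shows that suitable hash functions exist.

If $\alpha$ is the first slot of the gap, call $(i,\alpha)$ an \emph{entry}. If $\alpha$ is the last, call $(j,\alpha)$ an \emph{exit}. Repeated entries and exits are listed once. An entry determines the head before it, and an exit determines the tail after it.

In each channel running on $\alpha=(e,t)$ and for each bucket $b$, the sender transmits
\begin{align}
\mathbf F_\alpha[b]&=z_e\Big(\sum_{\alpha'}\mathbf F_{\alpha'}[b]+\!\!\sum_{\substack{\text{entries }(i,\alpha)\\ f(i)=b}}\!\!z(\text{head})\,\mathbf x_i\Big),\label{F}\\
\mathbf G_\alpha[b]&=z_e\sum_{\alpha'}\mathbf G_{\alpha'}[b]+\!\!\sum_{\substack{(i,j):\,\alpha_{ij}=\alpha\\ g(j)=b}}\!\!\lambda_{ij}\mathbf F_\alpha[f(i)].\label{G}
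\end{align}
Here $\alpha'$ ranges over the slots of the channel that enter the sender in round $t-1$, and the last sum is restricted to pairs assigned to the channel. For each exit $(j,\alpha)$, the receiver adds $z(\text{tail})\,\mathbf G_\alpha[g(j)]$ to the accumulator for $j$.

\textit{4) Cancellation:} The coefficient of $\mathbf x_{i'}$ in the output of $j'$ is linear in $\lambda$. Equating it to $W_{i'j'}$ for all pairs gives a $P\times P$ system
\begin{equation}\label{sys}
\mathbf M(z)\lambda=W.
\end{equation}
We choose $z$ so that $\mathbf M(z)$ is invertible and solve \eqref{sys}. This is done once for the topology and does not involve the models.

\subsection{Algorithm Design}
Algorithm 1 combines Lemma 2 and Theorem 3.

\begin{algorithm}[!t]
\caption{Coded aggregation with parameter $k$}
\begin{algorithmic}[1]
\STATE Take $t_1,t_2$ from Lemma 2, and sets $\mathcal S,\mathcal R$ attaining $\gamma^+(t_1)$ and $\gamma^-(t_2)$.
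\STATE In $t_1$ rounds, sum the models into $\mathcal S$ along a shortest-path forest.
\STATE In $D$ rounds, apply Theorem 3 with all $W_{ij}=1$.
\STATE In $t_2$ rounds, broadcast the sum from $\mathcal R$ along a shortest-path forest.
\end{algorithmic}
\end{algorithm}

\textit{Theorem 4: On every network and for every $k\geq1$, Algorithm 1 is exact and has $T\leq\lceil(2-\frac1k)D\rceil$ and}
\begin{equation}\label{ub}
E=O\Big(D\big(m+\sqrt{mN^{1+1/k}}\big)\log^{3/2}N\Big).
\end{equation}
\textit{An uncoded scheme achieves the same latency with $E=O(DN^{1+1/k}\log N)$.}

\textit{Proof:} The latency is at most $2D-\lfloor D/k\rfloor$. The two forests cost at most $2N$, and Theorem 3 gives \eqref{ub}. For the uncoded scheme, replace Line 3 by sending each partial sum in $\mathcal S$ separately to each device in $\mathcal R$.\hfill$\square$

On undirected networks, the dependence on $m$ and $D$ can be removed.

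\textit{Theorem 5: Fix $k\geq1$ and $\eta>0$. Every undirected network has an exact linear scheme with}
\[
T\leq\big(2-\tfrac1k+\eta\big)D+O(1),\qquad E=O\big(N^{1+\frac1{2k}+\eta}\big),
\]
\textit{where the constants depend only on $k$ and $\eta$.}

\textit{Proof: See Appendix E.}\hfill$\square$

\section{Results and Discussions}
Let $e(c)$ be the infimum of all $x$ such that problem \eqref{P} has value $O(N^x)$ on every family of networks with $m\leq N^{1+o(1)}$ and $D\leq N^{o(1)}$, over finite fields. Define $e_+(c)$ in the same way for uncoded schemes. Theorems 1, 2 and 4 determine both functions.

\textit{Corollary 1: For $1\leq c<2$ and $k=\lfloor1/(2-c)\rfloor$,}
\[
e(c)=1+\frac1{2k},\qquad e_+(c)=1+\frac1k.
\]

\begin{table}[!t]
\caption{Optimal worst-case energy exponent at latency $\lceil cD\rceil$}
\centering
\begin{tabular}{c|c|c}
\hline
Range of $c$ & All schemes & Uncoded schemes\\
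\hline
$[1,3/2)$ & $3/2$ & $2$\\
$[3/2,5/3)$ & $5/4$ & $3/2$\\
$[5/3,7/4)$ & $7/6$ & $4/3$\\
$[7/4,9/5)$ & $9/8$ & $5/4$\\
$[2,\infty)$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

Table I lists the first values. Extra time lowers the exponent only when $c$ reaches a number of the form $2-1/k$. Linear energy, which the tree achieves, cannot be guaranteed for any $c<2$.

Since Algorithm 1 is exact, it produces the same models as tree aggregation. In the setting of \cite{YL}, it frees $\lfloor D/k\rfloor$ of the tree's worst-case $2D$ rounds in every iteration for local training. The worst-case price is a factor of about $N^{1/(2k)}$ in aggregation energy, and no scheme pays less.

Three limits should be noted. For undirected networks, Theorems 1 and 5 match for $1<c<7/5$, but we do not determine the exponent for $7/5\leq c<2$. For directed networks of polynomially large diameter, we do not know whether the factor $D$ in \eqref{ub} is needed. Finally, the upper bounds assume a known topology and parallel subchannels. The lower bounds remain valid without these allowances.

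\section{Conclusions}
We have determined the worst-case energy exponent of exact aggregation at every latency factor on sparse networks of small diameter, both with and without coding. The two curves are staircases with the same breakpoints, and coding halves the exponent of the overhead on each step. The rest of the undirected curve, and the corresponding question for individual device budgets, remain open.

\appendices
\section{Proof of Lemma 1}
(a) Call a visit to a lane of stage $s$ \emph{slow} if its lateness is at least $sH$, and \emph{fast} otherwise. The first visit is slow and the last is fast. Consider the last slow visit and the next visit to a lane. Since lateness does not decrease, the stage increases between them. So the walk passes through a switch, say of level $i$, with lateness in $[(i-1)H,iH)$. It therefore uses a recorded message, and $i\leq j$.

All later visits are fast and have lateness at least $(i-1)H$, so their stage is at least $i$. Moves between such stages preserve the first $i$ labels. Hence the passage is a crossing toward $u$.

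(b) If the walk never visits a stage at least $\ell$, it uses no jump link, and its switches and return links change only labels with index below $\ell$. Then $u_{\geq\ell}=a_{\geq\ell}$.

Otherwise, consider its last visit to such a stage. The time is then at least $\ell H$. Any later return link would make the lateness exceed $\ell H$, so none is used. The walk therefore jumps from a sink $b$ to some stage $i<\ell$, and afterwards only waits or moves forward. This gives $b_{\leq i}=u_{\leq i}$.

The jump lowers the position by at least $(k-i)H$. So the lateness at $b$ was below $\ell H-(k-i)H\leq iH$. Apply (a), with $j=i$, to the part of the walk that ends at $b$.

\section{Proof of Theorem 1}
\textit{1) The switch:} Let $n=2^r$ and $\Lambda=\{1,\dots,n\}\times\{0,1\}^r$. A label consists of a \emph{block} and a \emph{value}. The switch has depth $3$ and is the union of the paths
\begin{align*}
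(I,v)&\to A_{I,p,\beta}\to B_{J,p,\beta}\to(J,v'), && v_p=\beta\neq v'_p,\\
(I,v)&\to A_v\to B_v\to(J,v),
\end{align*}
where $I,J$ are blocks, $1\leq p\leq r$ and $\beta\in\{0,1\}$. The middle links are those from an $A$ to a $B$. The $2r$ links $A_{I,p,\beta}\to B_{J,p,\beta}$ with given $I,J$ form a \emph{bundle}.

Take $\mathcal G(k,H)$ with $H$ as in \eqref{deadline}. Both $N$ and $m$ are $\Theta(n^{2k}r)$, and each level has $n^{2k}$ bundles.

\textit{2) Dependence:} Let all inputs be independent and uniform. Fix blocks $I_1,\dots,I_k$ and $J_1,\dots,J_k$. The active devices are the $n^k$ sources with blocks $(I_\ell)$, and we consider only the $n^k$ sinks with blocks $(J_\ell)$. Everything below is conditioned on the coins and the inactive inputs. Entropy is denoted by $\mathsf H$ and measured in units of one model.

For a sink $b$, let $Q_\ell(b)$ consist of all recorded messages at levels $i\leq\ell$ whose context begins with $b_{<i}$ and whose link leads to the right port $b_i$. This collection depends on $b$ only through $b_{\leq\ell}$, and $Q_0(b)$ is empty. Lemma 1 and the dependence rule give two properties.
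\begin{itemize}
\item[(P1)] The output of $b$ is a function of $Q_k(b)$.
\item[(P2)] A level-$\ell$ message in $Q_\ell(b)$ is a function of $Q_{\ell-1}(b)$ and the inputs of those active sources $a$ for which $a_{>\ell}$ matches its context and the left port $a_\ell$ leads to its link.
\end{itemize}

For a sequence $\sigma$ of $k-\ell$ values, \emph{class} $\sigma$ is the set of active sources whose last $k-\ell$ values are $\sigma$. Let $Y_\sigma$ be the sum of their inputs, and let
\[
U_\ell=\operatorname*{avg}_{b,\ |\sigma|=k-\ell}\mathsf H\big(Y_\sigma\mid Q_\ell(b)\big).
\]
Then $U_0=1$. A model has at least four bits, so (P1) and Fano's inequality give $U_k\leq1/2$.

\textit{3) One level:} Fix $\ell\geq1$, the labels $b_{<\ell}$, and $\sigma$ of length $k-\ell$. Write $Q=Q_{\ell-1}(b)$, and list its messages by level. By (P2), each is a function of earlier ones and of the inputs in a single class of length $k-\ell+1$. Each event $\{Q=q\}$ is therefore a product set over these classes. Hence their inputs are independent given $Q$.

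Let $\Pi$ be all recorded messages on the bundle $(I_\ell,J_\ell)$ in the context formed by $b_{<\ell}$, the blocks $I_{>\ell}$ and the values $\sigma$. For each value $v$, define the following.
\begin{itemize}
\item $b^v$ is a sink whose labels begin with $b_{<\ell},(J_\ell,v)$.
\item $\Pi_v$ is the part of $\Pi$ on the links with $\beta\neq v_p$.
\item $Z_v$ consists of all active inputs except those in the classes $v'\sigma$ with $v'\neq v$.
\end{itemize}
By (P2), given $Q$, the messages $\Pi_v$ depend only on the classes $v'\sigma$ with $v'\neq v$, and all other level-$\ell$ messages in $Q_\ell(b^v)$ depend only on $Z_v$. So $Q_\ell(b^v)$ is a function of $(Q,\Pi_v,Z_v)$. Moreover, $Z_v$ determines $Y_{v\sigma}$, and it is independent of $(\Pi_v,Y_\sigma-Y_{v\sigma})$ given $Q$. Therefore
\begin{align*}
\mathsf H\big(Y_\sigma\mid Q_\ell(b^v)\big)&\geq\mathsf H(Y_\sigma-Y_{v\sigma}\mid Q,\Pi_v,Z_v)\\
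&=\mathsf H(Y_\sigma-Y_{v\sigma}\mid Q,\Pi_v)\\
&\geq\mathsf H(Y_{v\sigma}\mid Q,\Pi,Y_\sigma).
\end{align*}
Sum over $v$ and use the conditional independence of the $Y_{v\sigma}$:
\begin{align*}
\sum_v\mathsf H\big(Y_\sigma\mid Q_\ell(b^v)\big)&\geq\mathsf H\big((Y_{v\sigma})_v\mid Q,\Pi,Y_\sigma\big)\\
&\geq\sum_v\mathsf H(Y_{v\sigma}\mid Q)-\mathsf H(\Pi)-1.
\end{align*}
The entropy $\mathsf H(\Pi)$ is at most the energy spent on the bundle. Let $K_\ell$ be the average of this energy over $b_{<\ell}$ and $\sigma$. We obtain $U_\ell\geq U_{\ell-1}-(K_\ell+1)/n$, and thus
\[
K_1+\dots+K_k\geq n/2-k.
\]
Finally, average over all choices of the blocks $(I_\ell)$ and $(J_\ell)$. Every bundle of a given level occurs equally often. Hence $E\geq n^{2k}(n/2-k)$, which is \eqref{lb}.

\textit{4) Undirected networks:} Take one copy of the switch and ignore directions. Attach a private source to each left port and a private sink to each right port. Join all left ports to one new hub and all right ports to another. Replace every edge by a \emph{segment} of $h$ edges, where $h$ is a large constant. Then $N$ and $m$ are $\Theta(n^2r)$.

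We first check that $D\leq5h$. Any two ports are within $3h$ of each other, and ports on the same side are within $2h$. A device outside the middle segments is within $h$ of a port. A device at offset $x$ on a middle segment is within $h+x$ of a left port and within $2h-x$ of a right port. This settles every pair except two middle devices. For those, the routes through the two hubs have total length at most $10h$, so one has length at most $5h$.

Since $c<7/5$, we have $T<7h$ for large $h$. Give height $0$ to the sources and the left hub, heights $h,\dots,4h$ to the layers of the switch, and height $5h$ to the sinks and the right hub. Interpolate along segments. A walk from a source to a sink with fewer than $7h$ links has fewer than $h$ descending steps. It thus never traverses a whole segment downward, and the segments it does traverse form one ascending path.

Record the upward messages on the first link of each middle segment from which a sink can still be reached by time $T$. Any timed walk from a source to such a message extends to a walk of the kind just described. So (P1) and (P2) hold with $k=1$, and the calculation above gives $E\geq n^2(n/2-1)$.

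\section{Proof of Theorem 2}
\textit{1) The switch:} Fix a large integer $r$ and let $s\to\infty$. Put $\Lambda=\{1,\dots,s\}^r$ and $M=s^r$. Let $\theta$ be the most frequent value of $\|x-y\|^2$ on $\Lambda^2$. Call the pairs attaining it \emph{critical}. Their number $C$ is at least $M^2/(rs^2)$.

The switch has two branches that meet only at the ports. An internal vertex stores its layer, a point of $\{1,\dots,2s\}^r$ and an integer counter. A path from left port $x$ starts with point $x$ and counter zero.
\begin{itemize}
\item The first branch uses $r$ steps to replace each $x_t$ in turn by any $q_t\in\{1,\dots,2s\}$, adding $(2x_t-q_t)^2$ to the counter. It idles for one step. It then uses $r$ steps to replace each $q_t$ by any $y_t\in\{1,\dots,s\}$, adding $(2y_t-q_t)^2$. It moves to right port $y$ if the counter is $2\theta$.
\item The second branch uses $r$ steps to replace each $x_t$ by any $y_t\in\{1,\dots,s\}$, adding $(x_t-y_t)^2$. It idles for $r+1$ steps. It moves to right port $y$ if the counter is not $\theta$.
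\end{itemize}
Delete the vertices on no left-to-right path. The middle links are those of step $r+1$. We have
\[
\|2x-q\|^2+\|2y-q\|^2=2\|x-y\|^2+2\|q-x-y\|^2.
\]
So a critical pair is connected only through the first branch with $q=x+y$, and it has a unique middle link. The critical pairs sharing a middle link form a matching. All other pairs are connected through the second branch.

The switch has $O(s^{r+3})$ links. Subdivide each once, and keep the first half of each middle link as the middle link. Then $\mathcal G(k,H)$, with $H$ as in \eqref{deadline}, has $m=O(N)$, $D=O(1)$ and $N=O(s^{kr+3})$.

\textit{2) Counting:} Since nothing cancels, a transmitted scalar that depends on an input and influences an output can serve only one coordinate. Restrict attention to a coordinate served by at most $E$ scalars.

The coefficient of source $a$ in the output of sink $b$ equals $1$. It is a sum of nonnegative weights, one for each chain of transmitted scalars from $a$ to $b$. For a scalar $\mu$, the total weight of the chains through $\mu$ factors as $\phi_\mu(a)\psi_\mu(b)$, with both factors nonnegative. A chain has at most $T$ scalars, so
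\begin{equation}\label{mass}
\phi_\mu(a)\psi_\mu(b)\leq1,\qquad\sum_\mu V_\mu\leq TM^{2k},
\end{equation}
where $V_\mu=\sum_{a,b}\phi_\mu(a)\psi_\mu(b)$.

Consider the $C^k$ pairs $(a,b)$ for which every $(a_\ell,b_\ell)$ is critical. By Lemma 1(a), each chain from $a$ to $b$ crosses toward $b$. Take such a crossing of least level $\ell$. By Lemma 1(b), it goes from port $a_\ell$ to port $b_\ell$ in the context $(b_{<\ell},a_{>\ell})$. Charge the weight of the chain to the scalar that it uses on the middle link.

Fix a scalar $\mu$ on a middle link of level $\ell$. Let $\Phi_x$ be the sum of $\phi_\mu(a)$ over the $M^{\ell-1}$ sources with $a_\ell=x$ and $a_{>\ell}$ matching its context. Let $\Psi_y$ be the sum of $\psi_\mu(b)$ over the $M^{k-\ell}$ sinks with $b_\ell=y$ and $b_{<\ell}$ matching its context. By \eqref{mass}, $\Phi_x\Psi_y\leq M^{k-1}$. Summing over the matching of this link, the charge of $\mu$ is at most
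\[
\sum_{(x,y)}\Phi_x\Psi_y\leq M^{\frac{k-1}2}\sum_{(x,y)}\sqrt{\Phi_x\Psi_y}\leq\sqrt{M^{k-1}V_\mu},
\]
by the Cauchy--Schwarz inequality. A second application, over $\mu$, gives $C^k\leq\sqrt{ETM^{3k-1}}$. Therefore
\[
E\geq\frac{M^{k+1}}{T(rs^2)^{2k}}=\Omega\big(s^{(k+1)r-4k}\big).
\]
The ratio $((k+1)r-4k)/(kr+3)$ tends to $1+1/k$, so a large $r$ proves the claim.

\textit{3) Undirected networks:} Take one undirected copy of the switch, of depth $\Delta$. Attach a source or sink to each port by a path of length $\Delta$, and join the ports on each side to a hub by single edges.

Every switch vertex is within $\Delta$ of a port on each side, and hence within $2\Delta+2\leq3\Delta$ of every device. Two attached devices on the same side are within $2\Delta+2$, and two on opposite sides are within $3\Delta$. So $D=3\Delta$. A source-to-sink walk with at most $D$ links passes directly through the switch from left to right. The count above then applies with $k=1$.

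\section{Proof of Theorem 3}
\textit{1) Isolation:} Choose all hash functions independently and uniformly. Fix a pair $(i,j)$ with a gap, and a channel of the same order $h$ as $\alpha_{ij}$. Put $B=2^{h+3}d$. Since $\alpha_{ij}$ lies in the gap, fewer than $d$ routes through it start at $i$, and fewer than $d$ end at $j$. At most $4^hd^2$ routes pass through it in all. Isolation thus fails with probability at most
\[
\frac{2d}{B}+\frac{4^hd^2}{B^2}<\frac12.
\]
Since $P2^{-L}\leq1$, some choice isolates every such pair in at least one of its $L$ channels.

\textit{2) Solvability:} Treat the $z_e$ as indeterminates and expand \eqref{F} and \eqref{G}. The element of $\mathbf M(z)$ in row $(i',j')$ and column $(i,j)$ is a sum of monomials $z(\pi)$. Each $\pi$ is a walk from $i'$ to $j'$ that starts in round $1$, never waits, and has at most $D$ links. We claim that the walk $\pi_{i'j'}$ occurs in this row exactly once, on the diagonal.

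If $\pi_{ij}$ has no gap, its column contains only the diagonal element $z(\pi_{ij})$. Suppose that it has a gap. Every walk in its column contains the slot $\alpha_{ij}$. The element in row $(i',j')$ vanishes unless $f(i')=f(i)$ and $g(j')=g(j)$ in the assigned channel. By isolation, $\pi_{i'j'}$ can occur there only if $(i',j')=(i,j)$.

The walk $\pi_{ij}$ does occur in that case, because the assigned channel runs on its whole gap. It occurs once, because it can join the channel only at the first slot after its head and leave only at the last slot before its tail. This proves the claim.

Substitute $z_e=\zeta^{\omega(e)}$ and divide row $(i',j')$ by $\zeta^{\omega(\pi_{i'j'})}$. Since $\pi_{i'j'}$ is the unique lightest walk, the result is a matrix of polynomials in $\zeta$ that equals the identity at $\zeta=0$. Thus $\det\mathbf M(z)$ is a nonzero polynomial. Its degree is at most $DP<N^3\leq|\mathbb F|$, so it is nonzero at some $z\in\mathbb F^m$. For this $z$, system \eqref{sys} has a solution.

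\textit{3) Energy:} We have $\sum_\alpha n(\alpha)\leq DP$. The direct streams therefore cost at most $2DP/d\leq2D\sqrt{mP}$. A slot of order $h$ carries at most
\[
2L\sum_{h'\leq h}2^{h'+3}d\leq32L\,2^hd\leq32L\big(d+2\sqrt{n(\alpha)}\big)
\]
sketch vectors. There are $mD$ slots, and $\sum_\alpha\sqrt{n(\alpha)}\leq D\sqrt{mP}$ by the Cauchy--Schwarz inequality. Since $md\leq m+\sqrt{mP}$, the total is $O(DL(m+\sqrt{mP}))$.

\section{Proof of Theorem 5}
We use the following theorem of Elkin and Peleg \cite{EP}. For every $\eta\in(0,1)$ there is a constant $\beta$ such that every undirected graph on $n$ vertices has a spanning subgraph with $O(n^{1+\eta})$ edges in which vertices originally at distance $t$ are at distance at most $(1+\eta)t+\beta$.

Assume $\eta<1$ and put $\rho=\lfloor\eta^2D/(\beta+1)\rfloor$. If $\rho=0$, then $D$ is bounded, and it suffices to apply Theorem 4 to such a subgraph.

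Otherwise, let $R=\lceil\rho/\eta\rceil$, so that
\[
\rho\leq\eta R,\qquad(\beta+1)R\leq2\eta D,\qquad D/R=O(1).
\]
Choose a maximal set $\mathcal X$ of devices with pairwise distances above $\rho$. Every device is within $\rho$ of $\mathcal X$. The balls of radius $\lfloor\rho/2\rfloor$ around its members are disjoint, and each has more than $\rho/2$ devices. Hence $n=|\mathcal X|\leq2N/\rho$.

Join two members of $\mathcal X$ by a virtual edge if their distance is at most $R+2\rho$. Cutting a shortest path into pieces of length at most $R$ shows that the virtual graph has diameter at most $\lceil D/R\rceil$. Its Elkin--Peleg subgraph has $O(n^{1+\eta})$ edges and diameter
\[
D'\leq(1+\eta)D/R+\beta+2=O(1).
\]
Sum the models into $\mathcal X$, run Algorithm 1 on this subgraph, and broadcast the result from $\mathcal X$. A virtual round takes $R+2\rho$ real rounds, and a virtual transmission takes at most $R+2\rho=O(\rho)$ real ones. Therefore
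\begin{align*}
T&\leq2\rho+(R+2\rho)\big((2-\tfrac1k)D'+1\big)\leq\big(2-\tfrac1k+C_0\eta\big)D,\\
E&\leq2N+O\big(\rho\,n^{1+\frac1{2k}+\eta}\big)=O\big(N^{1+\frac1{2k}+\eta}\big),
\end{align*}
where $C_0\geq1$ is an absolute constant. Replacing $\eta$ by $\eta/C_0$ gives the theorem.

\end{document}
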